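# Exact Identification of Generic Overcomplete Dictionaries from a Non-Spherical Moment of Symmetric Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies exact recovery of an overcomplete dictionary when the coefficient distribution is unknown but invariant under permutations and sign changes. Guarantees for this model based on the maximal response criterion are local and need a gap in the ordered coefficients. It is shown here that sparsity, decay and independence can be replaced by one requirement: some moment of the coefficients of order at most $k$ is not rotation invariant. For fixed $k$ and $m\le p\le\gamma_k m^2/\log^2m$, almost every $m\times p$ dictionary is then the only one with at most $p$ atoms that fits the first $k$ moments of the signals, even under unknown rotation-invariant noise. It can be computed from the exact moments by linear algebra of size $m^{O(k)}$. When the coefficients are a random signed permutation of a fixed vector, eight moments always suffice and seven may not. In that model, with white Gaussian noise, the full signal distribution also distinguishes any two inequivalent dictionaries with at least five atoms and coherence below $1/7$. The results are asymptotic, and no sample complexity bound is claimed.**

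## I. Introduction

Dictionary learning seeks a collection of atoms from which the observed signals are formed. Before a learned atom can be interpreted, one must know that the data determine it. Most results of this kind rest on either sparsity or independence of the coefficients.

Combinatorial uniqueness theorems [3], [4] need fewer nonzero coefficients than dimensions. The methods of [5]–[7] allow dependent coefficients, provided they are sparse or satisfy moment conditions that express approximate sparsity. Independent component analysis allows dense coefficients that are independent and non-Gaussian [8], [9]. It has algebraic algorithms in the overcomplete case [10], [11], which reach order $m^2$ generic atoms in dimension $m$ from fourth cumulants [12]. Independence is relaxed to zero patterns in moment or cumulant tensors in [13], for square dictionaries.

Our starting point is the work of Schnass [2] and of Shakeri and Bajwa [1] on the *maximal response criterion* (MRC). There the coefficients are only assumed to be symmetric under permutations and sign changes, but their ordered magnitudes must decay. For a dictionary with $p$ atoms, coherence $\mu$ and small average coherence, the condition in [1] is $c_S-c_{S+1}>26\mu\sqrt{\log p}$. The conclusion is local and reaches sparsity of order $m/\log p$. This leaves open whether exact identification in the symmetric model needs any decay at all.

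In this paper we show that it does not. For generic dictionaries with up to order $m^2/\log^2m$ atoms, one non-spherical moment of bounded order gives exact, global and constructive identification (Theorem 1). We know of no earlier result of this kind for overcomplete dictionaries with dense, dependent coefficients. The theorem covers every coefficient profile in the model of [1] (Corollary 1). For that model we also prove identifiability within the class of all dictionaries with $\mu<1/7$ and $p\ge5$ (Theorem 2).

When the fourth moment is non-spherical, Theorem 1 is close to the method of [10]. The difficulty lies at higher orders. There the first informative moment can contain products of unknown forms, which lower moments do not reveal and cumulants do not remove. We separate them using spaces of partial derivatives, a classical tool [14] that has also been used to learn sums of powers [15]. One estimate adapts the positivity argument behind $L^2$ division theorems [16].

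*Notational Convention:* We write $[p]=\{1,\dots,p\}$. The columns of $D$ are $d_i$, its coherence is $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$, and $D^L$ consists of the rows indexed by $L$. Norms are Euclidean or spectral unless marked. The space of forms of degree $r$ in $s$ variables is $\mathcal P_r$, with $\mathcal P_{-1}=\{0\}$. Quadratic forms are identified with symmetric matrices, and $W\mathcal P_r$ is the span of all products of elements of $W$ and $\mathcal P_r$. Constants $C$ are absolute, and constants with subscript $k$ depend only on $k$.

## II. System Model

Observations in $\mathbb R^m$ have the form
$$y=Dx+n.\tag{1}$$
The dictionary belongs to the set $\mathcal D_p$ of $m\times p$ matrices with unit-norm columns. "Almost every $D$" refers to independent, uniformly distributed atoms. Two dictionaries are *equivalent* if they differ only in the order and signs of their atoms.

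The vector $x$ is *symmetric*: its law is invariant under permutations and sign changes of the coordinates. The noise $n$ is independent of $x$ and has a rotation-invariant law. Both laws are unknown and have finite moments of order $k$. The model of [1] is the case
$$x=q\odot Pc,\qquad c_1\ge\dots\ge c_p\ge0,\quad \|c\|=1,\tag{2}$$
where $\odot$ is the entrywise product, and the sign vector $q$ and permutation matrix $P$ are independent and uniform.

Odd moments of $x$ vanish. For even $j$, the $j$-th moment is a symmetric polynomial in $v_1^2,\dots,v_p^2$, so
$$H_j(v):=\mathbb E\langle v,x\rangle^j=G_j\big(\pi_2(v),\pi_4(v),\dots,\pi_j(v)\big),\qquad \pi_l(v)=\sum_i v_i^l.\tag{3}$$
The polynomial $G_j$ is unique when $p\ge j/2$. We call $\pi_4,\pi_6,\dots$ the *higher* factors.

The *index* $\kappa$ of $x$ is the least $j$ for which $H_j$ is not a multiple of $\|v\|^j$. The *depth* $\delta\ge1$ is the largest number of higher factors, counted with multiplicity, in a monomial of $G_\kappa$.

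For i.i.d. coefficients, $\kappa$ is the order of the first nonzero cumulant beyond the second, and $\delta=1$. Dependence allows larger depth. For example, mix equally two i.i.d. laws with unit variance, fourth cumulants $\pm a\neq0$, and zero sixth and eighth cumulants. Then $\kappa=8$ and $H_8=105\pi_2^4+35a^2\pi_4^2$.

With $b_j=\mathbb En_1^j$, the moments of the signal are
$$F_j(w):=\mathbb E\langle w,y\rangle^j=\sum_{i\text{ even}}\binom ji b_{j-i}\|w\|^{j-i}H_i(D^Tw).\tag{4}$$
In particular, $\Sigma:=\mathbb Eyy^T=(\mathbb Ex_1^2)DD^T+b_2I$. We collect the coefficients of $G_2,\dots,G_k$ and the numbers $b_2,\dots,b_k$ in a vector $\theta\in\mathbb R^K$, where $K$ depends only on $k$.

## III. Asymptotic Identifiability Results

**Theorem 1.** *For every even $k\ge4$ there is $\gamma_k>0$ with the following property. If*
$$2\le m\le p\le\gamma_k\,m^2/\log^2m,$$
*then almost every $D\in\mathcal D_p$ satisfies (a) and (b), simultaneously for all symmetric $x$ of index at most $k$ and all rotation-invariant noise.*

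*(a) The number $p$, and $D$ up to equivalence, can be computed from the exact moments of $y$ of order at most $k$. The computation uses $m^{O(k)}$ arithmetic operations and polynomial-size eigendecompositions, and succeeds with probability one.*

*(b) Suppose that $D'x'+n'$ has the same moments as $y$ up to order $k$, where $D'\in\mathcal D_{p'}$ is any dictionary with $p'\le p$, $x'$ is symmetric, and $n'$ is independent rotation-invariant noise. Then $p'=p$ and $D'$ is equivalent to $D$.*

**Corollary 1.** *Let $2\le m\le p\le\gamma_8m^2/\log^2m$. For almost every $D\in\mathcal D_p$ and every $c$ in (2), the conclusions of Theorem 1 hold with $k=8$. Under white Gaussian noise, least-squares fitting of the first eight empirical moments estimates $D$ consistently, up to equivalence.*

For the model (2), the whole distribution identifies the dictionary without genericity and without an upper bound on $p$.

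**Theorem 2.** *Consider two models of the form (1), (2) with white Gaussian noise of arbitrary variances. Suppose that each dictionary has at least five atoms and coherence below $1/7$. If the signal distributions agree, then the dictionaries are equivalent and the profiles $c$ are equal.*

*Outline of Proof of Theorem 1:* We expand $F_\kappa(u+z)$ with $u$ and $z$ in two subspaces that are orthogonal for both $I$ and $\Sigma$. Each higher factor is affine in $u$ modulo the squares $\langle d_i,u\rangle^2$. Hence all terms of degree $\delta+1$ in $u$ lie in the ideal generated by those squares and $\|u\|^2$. We show that, together with two known quadrics, they fill the ideal in that degree. We then divide to recover the generators, and extract the atoms from them.

Put
$$s=\Big\lfloor\frac{m}{4k(K+1)^2}\Big\rfloor,\qquad \rho=s+2ks(K+1),$$
so that $(K+1)(s+\rho)\le m-1$. By taking $\gamma_k$ small, we may assume that $s$ is as large, and $p\log^2s/s^2$ as small, as needed in terms of $k$. In particular, $3ks\le p$ and $p+1<s(s+1)/2$.

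Fix disjoint sets $L,R\subset[m]$ of sizes $s$ and $\rho$. Let $A=D^L$, with columns $a_i$, and let $B=D^R$. For $u\in\mathbb R^L$ define
$$\ell_i(u)=\langle a_i,u\rangle,\qquad W=\operatorname{span}\{\|u\|^2,\ell_1^2,\dots,\ell_p^2\}.$$
Write $[\,\cdot\,]_r$ for the part of degree $r$ in $u$. For $1\le r\le\kappa$, set
$$N_r=\operatorname{span}\{\|u\|^2,\,u^T\Sigma_{LL}u\}\,\mathcal P_{r-2},$$
$$U_r=N_r+\operatorname{span}\big\{[F_\kappa(u+z)]_r:\ z\in\mathbb R^R,\ \Sigma_{LR}z=0\big\}.\tag{5}$$
These spaces can be computed from the moments. The proof rests on three lemmas, which are proved in the Appendix.

**Lemma 1.** *For every dictionary and every $r>\delta$, we have $U_r\subseteq W\mathcal P_{r-2}$.*

**Lemma 2.** *For Lebesgue-almost every $(A,B)$, the equalities*
$$U_\delta=\mathcal P_\delta,\qquad U_{\delta+1}=W\mathcal P_{\delta-1}\tag{6}$$
*hold simultaneously for all $\kappa\le k$ and all $G_\kappa$ of depth $\delta\ge1$.*

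**Lemma 3.** *For Lebesgue-almost every $A\in\mathbb R^{s\times p}$, we have $\dim W=p+1$ and:*

*(i) if $2\le r\le k$, $Q\in\mathcal P_2$ and $Q\mathcal P_{r-2}\subseteq W\mathcal P_{r-2}$, then $Q\in W$;*

*(ii) the totally symmetric tensors in $W\otimes W$ are exactly the linear combinations of $a_1^{\otimes4},\dots,a_p^{\otimes4}$.*

*The same holds with $p-1$ in place of $p$.*

We also use standard facts about semialgebraic sets [18]. They are closed under quantification, and semialgebraic maps do not increase their dimension. The dimension of a set is at most that of its image plus the largest dimension of a fiber. A semialgebraic subset of $\mathbb R^N$ or $\mathcal D_p$ is null exactly when it has positive codimension.

*Proof of Theorem 1.* Call $(A,B)$ *regular* if it satisfies three conditions:

- the conclusion of Lemma 2 holds;
- the conclusions of Lemma 3 hold for $A$, and for $A$ with any one column deleted;
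- for $2\le r\le k$, the space $W\mathcal P_{r-2}$ has the largest dimension attained by any $s\times p$ matrix.

The non-regular pairs form a null semialgebraic set. Let $\mathcal G\subset\mathcal D_p$ consist of the dictionaries for which every pair $(D^L,D^R)$ is regular, the entries $D_{1i}$ are nonzero, and the ratios $D_{2i}/D_{1i}$ are distinct. Any $m-1$ rows of a random dictionary have a joint density. Hence $\mathcal G$ is semialgebraic and has full measure.

*Part (a).* Let $D\in\mathcal G$. Steps 1–3 below use only the regularity of the pair at hand.

*Step 1: find $\kappa$ and $\delta$.* Since $W\neq\mathcal P_2$, Lemma 3(i) gives $W\mathcal P_{r-2}\ne\mathcal P_r$ for $2\le r\le k$, and this is trivial for $r=1$. For $j<\kappa$, formula (4) shows that $F_j$ is a polynomial in $\|w\|^2$ and $w^T\Sigma w$. The same cannot hold for $F_\kappa$, since it would give $U_\delta=N_\delta\subseteq W\mathcal P_{\delta-2}$, contrary to (6). This identifies $\kappa$. By Lemmas 1 and 2, $\delta$ is the largest $r$ with $U_r=\mathcal P_r$.

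*Step 2: find $W$.* By (6) and Lemma 3(i),
$$W=\{Q\in\mathcal P_2:\ Q\mathcal P_{\delta-1}\subseteq U_{\delta+1}\}.$$
This is a linear system, and $p=\dim W-1$.

*Step 3: find the lines $\mathbb Ra_i$.* Here we use simultaneous diagonalization, as in [10]. Draw two independent Gaussian elements of the space of totally symmetric tensors in $W\otimes W$. By Lemma 3(ii), as $s^2\times s^2$ matrices they are
$$X=\sum_i\alpha_i(a_i\otimes a_i)(a_i\otimes a_i)^T,\qquad Y=\sum_i\beta_i(a_i\otimes a_i)(a_i\otimes a_i)^T.$$
The vectors $a_i\otimes a_i$ are independent, so they are eigenvectors of the rank-$p$ matrix $XY^\dagger$ with eigenvalues $\alpha_i/\beta_i$. These are almost surely distinct and nonzero, which yields the lines.

*Step 4: assemble the atoms.* Run Steps 2 and 3 with $L=\{1,\dots,s-1,b\}$ for $b=s,\dots,m$. Scale each recovered vector to have first entry one, and match the outputs by their second entries. Normalizing the assembled vectors gives $\pm d_i$. All matrices involved have size $m^{O(k)}$.

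*Part (b).* Part (a) uses only the formula (4). It therefore applies to every formal parameter $\theta$ for which $G_2$ has a positive coefficient and some $G_j$ contains a higher factor. Call such $\theta$ *admissible*. This is a semialgebraic condition.

Fix $K+1$ mutually disjoint pairs $(L,R)$ in $[m-1]$. Let $\mathcal B$ consist of all dictionaries with fewer than $p$ atoms, together with those in $\mathcal D_p$ for which none of these pairs is regular. Deleting the last row is finite-to-one on $\mathcal D_p$, and $m-1\ge K+1$. Therefore
$$\dim\mathcal B\le(m-1)p-(K+1).$$
The moment vectors produced by $\mathcal B\times\mathbb R^K$ thus form a set of dimension less than $(m-1)p=\dim\mathcal D_p$. By (a), each of them arises, with admissible $\theta$, from only finitely many $D\in\mathcal G$. All these $D$ form a null set, which we discard.

Let $D$ be a remaining dictionary and $D'$ a competitor. Then $D'\notin\mathcal B$, so $p'=p$ and some pair $(L,R)$ is regular for both dictionaries. The index of $x'$ is at most $\kappa$, because $F_\kappa$ is not a polynomial in $\|w\|^2$ and $w^T\Sigma w$. Step 1 on the common regular pair shows that $x'$ and $x$ have the same index and depth.

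Now take any pair $(L,R)$, and define $W'$ and $a_j'$ from $D'$. Lemma 2 for $D$ and Lemma 1 for $D'$ give
$$W\mathcal P_{\delta-1}=U_{\delta+1}\subseteq W'\mathcal P_{\delta-1}.$$
The left side has maximal dimension, so equality holds. Lemma 3(i) gives $W'\subseteq W$. Thus $(a_j')^{\otimes4}$ is a combination of the $a_i^{\otimes 4}$ by Lemma 3(ii). Comparing matrix ranks shows that $a'_j$ is a multiple of some $a_i$.

Suppose no $a_j'$ is a nonzero multiple of $a_i$. Then $W'$ lies in the space $W_{-i}$ formed without $\ell_i^2$, so $\ell_i^2\mathcal P_{\delta-1}\subseteq W_{-i}\mathcal P_{\delta-1}$. Lemma 3(i) gives $\ell_i^2\in W_{-i}$, contradicting $\dim W=p+1$. Hence the columns of $D^L$ and $(D')^L$ span the same $p$ lines. The matching in Step 4 shows that $D'$ is equivalent to $D$. □

*Proof of Corollary 1.* An orbit of the signed permutations is never a spherical $8$-design [17]. We recall why. If the index exceeded eight, the unit vector $x$ would have the same moments up to order eight as the uniform law on the sphere. Then $\pi_4$ would have the same variance under both laws. But $\pi_4$ is constant under (2) and is not constant on the sphere.

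For consistency, fit over $\mathcal D_p$, the profile and the noise variance. The fitted moments converge almost surely to the true ones, so the fitted parameters remain in a compact set. By Theorem 1(b), the dictionary at every limit point is equivalent to $D$. □

*Proof of Theorem 2.* Let $r_1(u)\ge\dots\ge r_p(u)$ be the ordered responses $|\langle d_i,u\rangle|$, and put $h(u)=\sum_lc_lr_l(u)$. This is the largest value taken by $\langle u,Dx\rangle$. If the noise variance is $\sigma^2$, then as $t\to\infty$,
$$\log\mathbb Ee^{t\langle u,y\rangle}=\tfrac12\sigma^2t^2\|u\|^2+t\,h(u)+O(1).$$
So the law of $y$ determines $h$. Since $7\mu<1$, every set of at most eight atoms is linearly independent.

Call a line $\mathbb Re$ a *crease* if $h$ is non-differentiable on a nonempty relatively open subset of $e^\perp$. Creases lie among the distinct lines spanned by $d_i$ and $d_i\pm d_j$. Near a generic point of $d_i^\perp$, the function $h$ is linear plus $c_p|\langle d_i,u\rangle|$.

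On the hyperplane $(d_i-d_j)^\perp$, let $M(u)$ count the responses that exceed the common response of $d_i$ and $d_j$. Near $u=d_i+d_j$ we have $M=0$, because $1-\mu>2\mu$. Near a generic vector orthogonal to both atoms we have $M=p-2$. The walls $\langle d_a\pm d_i,u\rangle=0$, $a\ne i,j$, are distinct inside the hyperplane, so $M$ changes by at most one at a time along a generic path.

Hence, for every $l\in[p-1]$, we have $M=l-1$ on a relatively open set. Near a generic point of that set, $h$ is linear plus
$$\tfrac12(c_l-c_{l+1})\,|\langle d_i-d_j,u\rangle|.\tag{7}$$
The same argument applies to $d_i+d_j$.

Consider the planes spanned by two creases. Each involves at most four atoms, so their incidences are the same as if the $d_i$ were coordinate vectors. There are three cases, distinguished by the largest number of creases in a plane.

- *All $c_l$ are equal.* The creases are the lines $\mathbb Rd_i$, and no three are coplanar.
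- *The $c_l$ are not all equal and $c_p>0$.* All $d_i$ and $d_i\pm d_j$ give creases. The planes with four creases are the planes $\operatorname{span}(d_i,d_j)$. The atoms span the lines lying in two of them.
- *$c_p=0$.* The creases are given by the $d_i\pm d_j$, and the largest number in a plane is three. Each $\mathbb Rd_i$ lies in $p-1\ge4$ planes. A non-crease line involving exactly two or three atoms lies in at most one plane. A line involving four atoms lies in at most three, one for each pairing. So the atoms span the non-crease lines lying in at least four planes.

In each case $h$ determines $D$ up to equivalence. The kinks (7) and $c_p|\langle d_i,u\rangle|$ then determine $c$. □

## IV. Discussion and Conclusion

We first show that the moment assumptions are needed. If $(m-1)p>m(m+1)/2$, a dimension count shows that almost every $D\in\mathcal D_p$ shares the matrix $DD^T$ with infinitely many inequivalent dictionaries. Data that reveal only $DD^T$ then cannot identify $D$.

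**Proposition 1.** *(a) For all large $p$ there is a profile $c$ in (2) for which the moments of $y$ up to order seven depend on $D$ only through $DD^T$.*

*(b) If $p\ge m+2$, then for every $D\in\mathcal D_p$ there is a symmetric unit vector $x$ of finite index such that $Dx$ has the law of $D\xi$, with $\xi$ uniform on the sphere.*

*Proof.* (a) On the sphere, the invariant polynomials of degree at most seven are spanned by $1,\pi_4,\pi_6$. To match the spherical moments, it therefore suffices that the numbers $pc_i^2$ have first three empirical moments
$$1,\qquad \frac{3p}{p+2},\qquad\frac{15p^2}{(p+2)(p+4)}.$$
The three-point Gauss rule for the $\chi_1^2$ law has distinct positive nodes, positive weights and moments $1,3,15$. The Jacobian of these moments with respect to the nodes is a nonsingular scaled Vandermonde matrix. Round the weights to multiples of $1/p$ with sum one, and adjust the nodes by the implicit function theorem.

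(b) The Laplacian maps invariant forms of degree $2j$ to those of degree $2j-2$. Its kernel therefore has dimension at least the number of partitions of $j$ into parts from $\{2,\dots,p\}$, which grows like $j^{p-2}$. Forms of degree $2j$ on the row space of $D$ have dimension $O(j^{m-1})$. So some nonzero invariant harmonic form $f$ of positive degree vanishes on that row space.

Give $x$ the density $1+\varepsilon f$ on the sphere, with $\varepsilon>0$ small. Its index is finite because $\mathbb Ef(x)\ne0$. By the Funk–Hecke formula, $\mathbb E[e^{i\langle v,\xi\rangle}f(\xi)]$ is a multiple of $f(v)$, and so vanishes for $v=D^Tw$. Thus $Dx$ and $D\xi$ have the same characteristic function. □

So eight is the optimal order in Corollary 1, and the bound on the index in Theorem 1 cannot be dropped. Five atoms are also needed in Theorem 2. For $p=4$ and $c=(1,1,0,0)/\sqrt2$, the identity and a normalized Hadamard matrix generate the same signals; see [7] for this four-atom ambiguity.

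To compare with [1], take a flat $S$-sparse profile. The decay condition there permits $S=O(m/\log p)$. Within their classes of dictionaries, Corollary 1 and Theorem 2 permit every $S\le p$, as well as profiles with no gap, and their conclusions are global.

These gains come from moments and from the signal distribution, and they say nothing about the maximizers of the MRC. We have not bounded the condition numbers in Theorem 1, so polynomial sample complexity remains open. The exceptional null set may contain structured dictionaries, and the range of $p$ is not claimed to be optimal.

## Appendix

**Lemma 4** ([19, Theorem 5.1]). *If $Y_i$ are independent positive semidefinite $N\times N$ random matrices, then*
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2N)\,\mathbb E\max_i\|Y_i\|.$$

*Proof of Lemma 1.* The condition $\Sigma_{LR}z=0$ says that $\zeta=B^Tz$ lies in $\ker A$. For $w=u+z$ we then have
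$$\|w\|^2=\|u\|^2+\|z\|^2,\qquad\|D^Tw\|^2=\sum_i\ell_i^2+\|\zeta\|^2.$$
By (4), $F_\kappa(w)-H_\kappa(D^Tw)$ is a polynomial in these two quantities. Its part of degree $r\ge1$ in $u$ lies in $N_r$, which is generated by $\|u\|^2$ and $\sum_i\ell_i^2$. Hence $U_r=U_r(V)$ for $V=\operatorname{range}(B^T)\cap\ker A$, where
$$U_r(V):=N_r+\operatorname{span}\{[H_\kappa(A^Tu+\zeta)]_r:\zeta\in V\}.\tag{8}$$

Let $\zeta$ be any vector in $\ker A$. Modulo the homogeneous ideal $(\ell_1^2,\dots,\ell_p^2)$, each $\pi_j(A^Tu+\zeta)$ is affine in $u$. For $j=2$ it is constant, because $A\zeta=0$. So $H_\kappa(A^Tu+\zeta)$ is congruent to a polynomial of degree at most $\delta$, and its parts of higher degree lie in the ideal. Finally, $N_r\subseteq W\mathcal P_{r-2}$. □

*Proof of Lemma 2.* We first construct, for a fixed $G_\kappa$, a small subspace $V\subseteq\ker A$ for which the spaces (8) satisfy (6). We then pass to generic subspaces.

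*Auxiliary subspaces.* Take $A$ Gaussian, and let $I\subseteq[p]$ have at least $2s$ elements. Choose uniformly an $s$-dimensional subspace $V_I$ of $\ker A\cap\mathbb R^I$. By rotation invariance, $V_I$ is marginally uniform in $\mathbb R^I$. Fewer than $s(s+1)/2$ squares of generic linear forms in $s$ variables are independent. So for almost every $A$ we can fix, for each $I$, a subspace $V_I$ on which the functions $\zeta_i^2$, $i\in I$, are independent. We may also assume that any $s$ columns of $A$ are independent.

For every $\tau\ge2$, the functions $\zeta_i^\tau$, $i\in I$, are independent on $V_I$. To see this, differentiate $\tau-2$ times in a direction with no zero coordinate in $I$. For even $\tau\ge4$, their span does not contain $\|\zeta\|^\tau$. Indeed, the derivatives of order $\tau-2$ of $\|\zeta\|^\tau$ span all $s(s+1)/2>|I|$ dimensions of quadratic forms.

*Isolating one monomial.* Among the monomials of $G_\kappa$ with $\delta$ higher factors, choose $\pi_2^e\pi_{\lambda_1}\cdots\pi_{\lambda_\delta}$ with $e$ maximal. Take disjoint sets $I_1,\dots,I_{\delta+e}$ of size at least $2s$, nonzero vectors $\zeta_a\in V_{I_a}$, and $\zeta=\sum_at_a\zeta_a$. Since the supports are disjoint,
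$$\pi_j(A^Tu+\zeta)=\pi_j(A^Tu)+\sum_a\sum_{b=1}^j\binom jb t_a^b\sum_i\zeta_{a,i}^b\,\ell_i^{\,j-b}.\tag{9}$$
Each term involves at most one $t_a$. For $j=2$, the only terms involving $t_a$ are $t_a^2\|\zeta_a\|^2$.

In $H_\kappa(A^Tu+\zeta)$, consider the coefficient of
$$t_1^\tau\prod_{a=2}^\delta t_a^{\lambda_a-1}\prod_{a=\delta+1}^{\delta+e}t_a^2,\qquad\tau\in\{\lambda_1-1,\ \lambda_1-2\}.$$
It has degree $\delta$ or $\delta+1$ in $u$, respectively. It lies in the corresponding space (8) whenever $V$ contains all $\zeta_a$.

Expand each monomial of $G_\kappa$ using (9). A variable $t_a$ with odd exponent must use a higher factor. Suppose that all of $t_1,\dots,t_\delta$ use higher factors. Then the monomial has exactly $\delta$ of them, and hence at most $e$ factors $\pi_2$. These are all needed for $t_{\delta+1},\dots,t_{\delta+e}$. So each of $t_1,\dots,t_\delta$ receives its whole power from one higher factor, whose degree in $u$ has the same parity as that power.

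Put $\Lambda_a=\sum_i\zeta_{a,i}^{\lambda_a-1}\ell_i$. By the independence above, these forms span $\mathcal P_1$ as $\zeta_a$ varies in $V_{I_a}$.

If $\tau=\lambda_1-1$, all $\delta$ higher factors must have degree one in $u$. Only the chosen monomial contributes, and the coefficient is a nonzero multiple of $\Lambda_1\cdots\Lambda_\delta$. Such products span $\mathcal P_\delta$.

If $\tau=\lambda_1-2$, there are three possibilities. The variable $t_1$ uses a higher factor of degree two in $u$, or one of degree zero, or only factors $\pi_2$. In the first case, again only the chosen monomial contributes. The coefficient is therefore
$$\alpha\Big(\sum_i\zeta_{1,i}^\tau\ell_i^2\Big)\Lambda_2\cdots\Lambda_\delta+\Big(\sum_i\zeta_{1,i}^\tau\Big)f+\|\zeta_1\|^\tau g,\tag{10}$$
where $\alpha\ne0$ and the forms $f,g$ do not depend on $\zeta_1$.

Let $\omega\in\mathbb R^{I_1}$ have sum zero. Some linear combination of point evaluations on $V_{I_1}$ sends each $\zeta_i^\tau$ to $\omega_i$ and sends $\|\zeta\|^\tau$ to zero. For $\tau=2$ the last requirement is automatic, and for $\tau\ge4$ it can be met by independence. Applying this combination to (10), and varying $\zeta_2,\dots,\zeta_\delta$, yields all of $(\sum_i\omega_i\ell_i^2)\mathcal P_{\delta-1}$.

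Now choose three disjoint sets $E_1,E_2,E_3\subseteq[p]$ of size $ks$. For each $l$, perform the construction with $I_1=[p]\setminus E_l$ and the other $I_a$ inside $E_l$. This is possible since $\delta+e\le k/2$. Any two indices both avoid some $E_l$, so we obtain $(\ell_i^2-\ell_j^2)\mathcal P_{\delta-1}$ for all $i,j$. Together with $N_{\delta+1}$, these span $W\mathcal P_{\delta-1}$. The sum $V$ of the subspaces used has dimension at most $2ks$ and satisfies (6).

*Generic subspaces.* Let $\mathcal Y=(\ker A)^{2ks}$ and $\Delta=\dim\mathcal Y$. For $Y\in\mathcal Y$, the spaces $U_r(\operatorname{span}Y)$ have spanning sets that are polynomial in $Y$ and $G_\kappa$. They always lie in the right sides of (6), by the proof of Lemma 1. The construction thus shows that, for each $G_\kappa$, the $Y$ that fail (6) lie in a proper algebraic subset.

Consequently, the tuples $(G_\kappa,Y_0,\dots,Y_K)$ in which every $Y_j$ fails form a semialgebraic set of dimension at most
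$$K+(K+1)(\Delta-1)<(K+1)\Delta.$$
So for almost every $(Y_0,\dots,Y_K)$, the span of all these vectors satisfies (6) for every $G_\kappa$. For Gaussian $Y_j$, that span is a uniform subspace of $\ker A$ of dimension $\rho-s$. For Gaussian $B$, so is $\operatorname{range}(B^T)\cap\ker A$. Fubini's theorem completes the proof. □

*Proof of Lemma 3.* We work over $\mathbb C$ and replace $\|u\|^2$ by a variable quadric $Q_0$. Put $Q_i=a_ia_i^T$ for $i\ge1$. It suffices to prove the assertions on a nonempty Zariski-open set of $(Q_0,A)$. They are invariant under linear changes of variables, and every invertible $Q_0$ is congruent to $I$. They then hold for generic complex $A$ with $Q_0=I$, and hence for almost every real $A$. The argument uses only that $s$ is large and $p\log^2s/s^2$ is small, so it also applies to $p-1$.

*A well-conditioned configuration.* Draw $a_1,\dots,a_{p+2}$ with independent entries uniform on the complex circle of radius $s^{-1/2}$. Let $\tilde A$ be their matrix and $\tilde\mu$ their coherence. Define $T_i:\mathbb C^s\to(\mathbb C^s)^{\otimes3}$ by $T_ig=a_i\otimes a_i\otimes g$. Let $\Pi$ be either the identity or the swap of the last two factors. Let $X$ have zero diagonal blocks and off-diagonal blocks
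$$X_{ij}=T_i^*\Pi T_j=\begin{cases}(a_i^*a_j)^2I,&\Pi=\text{identity},\\ (a_i^*a_j)\,a_ja_i^*=Q_jQ_i^*,&\Pi=\text{swap}.\end{cases}$$

We have $\mathbb Ea_ia_i^*=I/s$ and $\mathbb ET_iT_i^*\preceq2I/s^2$. Lemma 4, with Hoeffding's inequality for $\tilde\mu$, gives
$$\mathbb E\|\tilde A\|^2\le C\Big(\frac ps+\log s\Big),\quad\mathbb E\Big\|\sum_iT_iT_i^*\Big\|\le C\log s,\quad\mathbb E\,\tilde\mu^2\|\tilde A\|^2\le\frac{C\log s}{s}\Big(\frac ps+\log s\Big).$$

Averaging over subsets $J$ of the block indices gives $\mathbb E\|X\|\le4\max_J\mathbb E\|X_{J,J^c}\|$. Condition on $T'=[T_j]_{j\notin J}$. Then
$$X_{J,J^c}^*X_{J,J^c}=\sum_{i\in J}T'^*\Pi T_iT_i^*\Pi T'$$
is a sum of independent positive semidefinite matrices. Its mean has norm at most $2(p+2)\|T'\|^2/s^2$. Its $i$-th term has norm $\|\sum_{j\notin J}X_{ij}X_{ij}^*\|\le\tilde\mu^2\|\tilde A\|^2$. Lemma 4 therefore yields
$$(\mathbb E\|X\|)^2\le C\Big(\frac{p\log^2s}{s^2}+\frac{\log^3s}{s}\Big).$$
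Let $\varepsilon>0$ be small in terms of $k$. By Markov's inequality, we can fix a configuration with
$$\|X\|<\varepsilon\ \text{ for both choices of }\Pi,\qquad\|\tilde A\|^2+(p+2)/s<\varepsilon s.\tag{11}$$

*Assertion (i).* For $0\le i,j\le p$, put $\Gamma_{ij}=\operatorname{tr}(Q_i^*Q_j)$, and let $\mathcal K$ have blocks $\mathcal K_{ij}=Q_jQ_i^*$. Its diagonal blocks are positive semidefinite. With $Q_0=Q_{p+1}$, (11) gives
$$\Gamma\succ(1-\varepsilon)I,\qquad\mathcal K\succ-\varepsilon I,\qquad\Big\|\sum_iQ_i^*Q_i\Big\|+\sum_{i,b}|(Q_i)_{bb}|^2<\varepsilon s.\tag{12}$$
These strict inequalities persist on a Euclidean neighborhood in $(Q_0,A)$. Assertion (i) is determined by rank conditions, so it either holds generically or fails generically. It is thus enough to deduce it from (12).

Give polynomials the inner product $\langle f,g\rangle=\sum_\alpha\alpha!\,\overline{f_\alpha}g_\alpha$, for which multiplication by $u_b$ is adjoint to $\partial_b$. The adjoint of multiplication by $Q_i$ is $\mathcal L_i=\sum_{a,b}\overline{(Q_i)_{ab}}\,\partial_a\partial_b$. The product rule gives
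$$\mathcal L_i(Qf)=2\operatorname{tr}(Q_i^*Q)f+4u^TQQ_i^*\nabla f+Q\,\mathcal L_if.\tag{13}$$
Consequently, for $f_i\in\mathcal P_{r-2}$,
$$\Big\|\sum_iQ_if_i\Big\|^2=\sum_{i,j}\Big(2\Gamma_{ij}\langle f_i,f_j\rangle+4\langle\nabla f_i,\mathcal K_{ij}\nabla f_j\rangle+\langle\mathcal L_jf_i,\mathcal L_if_j\rangle\Big).\tag{14}$$

A linear map $M$ has the same range as $MM^*$. So every $g\in W\mathcal P_{r-2}$ can be written as $\sum_iQ_if_i$ with $f_i=\mathcal L_i\phi$ for a single $\phi\in\mathcal P_r$. Then $\mathcal L_jf_i=\mathcal L_if_j$, and the last terms of (14) are nonnegative. Since $\|\nabla f_i\|^2=(r-2)\|f_i\|^2$, we get
$$\|g\|^2\ge(2-2\varepsilon-4k\varepsilon)\sum_i\|f_i\|^2\ge\sum_i\|f_i\|^2.$$
Also $\|g\|^2=\sum_i\langle\mathcal L_ig,f_i\rangle$. The Cauchy–Schwarz inequality now gives
$$\|g\|^2\le\sum_i\|\mathcal L_ig\|^2\qquad\text{for all }g\in W\mathcal P_{r-2}.\tag{15}$$

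Suppose (i) fails. Then there is $Q\perp W$ with $\|Q\|_F=1$ such that $g_b=Qu_b^{r-2}$ lies in $W\mathcal P_{r-2}$ for every $b\in[s]$. Formula (14) for the single quadric $Q$ has three nonnegative terms and shows that $\|g_b\|^2\ge2$.

In (13) the first term vanishes. Products of forms of total degree at most $k$ satisfy $\|fg\|\le C_k\|f\|\|g\|$. Hence
$$\|\mathcal L_ig_b\|^2\le C_k\big(\|QQ_i^*e_b\|^2+|(Q_i)_{bb}|^2\big),$$
where $e_b$ is the $b$-th coordinate vector. Sum over $i$ and average over $b$, using $\sum_i\|QQ_i^*\|_F^2\le\|\sum_iQ_i^*Q_i\|$. Then (12) and (15) give $2\le C_k\varepsilon$, a contradiction. This proves (i), and $\Gamma\succ0$ gives $\dim W=p+1$.

*Assertion (ii).* Use the $p+2$ vectors in (11), and let $\Pi$ be the swap. Suppose that $\sum_{i,j=1}^{p+2}\beta_{ij}Q_i\otimes Q_j$ is totally symmetric, and put $M_i=\sum_j\beta_{ij}Q_j$. For every vector $v$, the tensor $\sum_iT_iM_iv$ is fixed by $\Pi$.

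Let $g_i$ be the component of $M_iv$ orthogonal to $a_i$. Since $T_ia_i$ is fixed by $\Pi$, so is $\psi=\sum_iT_ig_i$. Moreover, $\langle T_ig_i,\Pi T_ig_i\rangle=|a_i^*g_i|^2=0$. Therefore
$$(1-\varepsilon)\sum_i\|g_i\|^2\le\|\psi\|^2=\langle\psi,\Pi\psi\rangle\le\varepsilon\sum_i\|g_i\|^2,$$
and all $g_i$ vanish. The symmetric matrix $M_i$ thus has range in $\mathbb Ca_i$, so it is a multiple of $Q_i$. The $Q_j$ are independent by (11), so $\beta_{ij}=0$ for $i\ne j$.

Finally, take $Q_0=Q_{p+1}+Q_{p+2}$. An element of $W\otimes W$ has $\beta_{p+1,p+1}=\beta_{p+1,p+2}=\beta_{p+2,p+2}$, and these vanish if it is totally symmetric. So the linear equations for total symmetry have a solution space of dimension exactly $p$ at this configuration. Generically that dimension can only be smaller, while the $p$ solutions $a_i^{\otimes4}$ are always present. This proves (ii). □

## References

[1] Z. Shakeri and W. U. Bajwa, "Revisiting maximal response-based local identification of overcomplete dictionaries," in *Proc. IEEE Sensor Array and Multichannel Signal Processing Workshop*, 2016.

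[2] K. Schnass, "Local identification of overcomplete dictionaries," *J. Mach. Learn. Res.*, vol. 16, pp. 1211–1242, 2015.

[3] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, pp. 48–67, 2006.

[4] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," arXiv:1606.06997.

[5] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. STOC*, 2015.

[6] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[7] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," arXiv:1804.08603.

[8] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, pp. 287–314, 1994.

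[9] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, pp. 601–604, 2004.

[10] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, pp. 2965–2973, 2007.

[11] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[12] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[13] G. Mesters and P. Zwiernik, "Non-independent component analysis," *Ann. Statist.*, vol. 52, 2024.

[14] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[15] A. Garg, N. Kayal, and C. Saha, "Learning sums of powers of low-degree polynomials in the non-degenerate case," in *Proc. FOCS*, 2020.

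[16] H. Skoda, "Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids," *Ann. Sci. École Norm. Sup.*, vol. 5, pp. 545–579, 1972.

[17] B. Bajnok, "Orbits of the hyperoctahedral group as Euclidean designs," *J. Algebraic Combin.*, vol. 25, pp. 375–397, 2007.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," in *High Dimensional Probability VII*. Birkhäuser, 2016.
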